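# A Short Proof for the Adwords Problem: Smoothed Greedy Allocation under Random Permutations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Devanur and Hayes showed that when search queries arrive in random order, they can be sold online to budgeted bidders for a $1-\epsilon$ fraction of the best offline revenue, provided this revenue is large compared to a single bid. We give a short, self-contained proof of their theorem. Our algorithm is a deterministic greedy rule for a smoothed revenue function, and it neither trains on a sample nor solves a linear program. Its analysis consists of one telescoping sum and one variance computation. The proof also weakens the hypothesis: with $n$ bidders, it is enough that the optimum be at least $12n/\epsilon^2$ times the largest bid.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

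**General Terms:** Algorithms, Theory

**Keywords:** Adwords, Online Allocation, Random Order, Greedy, Smoothing

## 1. INTRODUCTION

A search engine has to sell each query the moment it appears, to advertisers who limit what they will pay in a day. Always taking the highest bid can be costly, because it may exhaust a bidder who would have been the only buyer for later queries. The adwords problem of Mehta *et al.* [13] isolates this difficulty. We study the version considered by Devanur and Hayes [4]:

> The algorithm is told the budgets $B_1,\ldots,B_n>0$ of $n$ bidders, and the number $m$ of queries. On the arrival of query $j$, it sees the bids $u_{1j},\ldots,u_{nj}\ge 0$ and must irrevocably give the query to one bidder. Each bidder pays the sum of her bids on the queries she receives, or her budget if that is smaller.
>
> An adversary fixes the $m$ bid vectors in advance. They are then presented in a uniformly random order.

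If the adversary also controls the order, no competitive ratio above $1-1/e$ is possible [13]. Devanur and Hayes proved that under a random order the ratio can approach 1. They learn dual variables from an initial sample, and their analysis uses complementary slackness, Bernstein's inequality, a union bound over a net of dual vectors, and a convex program that resolves ties. We prove their theorem without any of these tools.

### 1.1 Our Results and Techniques

Write OPT for the largest revenue of any allocation, and ALG for the algorithm's revenue averaged over the order. The algorithm is $1-\epsilon$ competitive on an input if $\mathrm{ALG}\ge(1-\epsilon)\mathrm{OPT}$. Let $b_{\max}$ be the largest bid, and let $\lambda\ge1$ be the largest ratio between two nonzero bids on the same query. The main theorem of [4] is as follows.

**THEOREM 1 (Devanur and Hayes).** *For each $0<\epsilon<1$, some online algorithm is $1-\epsilon$ competitive on every input with*
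$$\frac{\mathrm{OPT}}{b_{\max}}\ \ge\ \Omega\!\left(\frac{n^2\log(\lambda/\epsilon)}{\epsilon^3}\right).$$

We deduce it from a sharper statement.

**THEOREM 2.** *For each $0<\epsilon<1$, the deterministic algorithm* SMOOTHED-GREEDY$(\epsilon/4)$ *is $1-\epsilon$ competitive on every input with*
$$\frac{\mathrm{OPT}}{b_{\max}}\ \ge\ \frac{12\,n}{\epsilon^2}.$$

The algorithm uses $O(n)$ arithmetic operations per query, and it is not told OPT, $b_{\max}$ or $\lambda$. As in [4], a bidder's bids need not be small relative to her own budget, and $m$ may be arbitrarily large.

The proof rests on three observations.

- We forecast each bidder's final spending by pretending that she will spend $B_i/m$ on every future query. The total forecast starts at $\sum_i B_i$, which may be far above OPT. In the analysis this optimism costs at most $\sum_i B_i-\mathrm{OPT}$, exactly the initial excess. So OPT never has to be estimated.
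- We round off the corner of the payment function $\min\{y,B_i\}$ over an interval that lies above $B_i$ and has length proportional to $B_i$. This changes payments by only a factor of $1+O(\epsilon)$. It also makes the second-order errors add up to $O(b_{\max}/\epsilon)$ per bidder, however large or small her budget.
- A greedy step is at least as good as copying one fixed optimal allocation. The only quantities whose fluctuations matter are therefore the payments in that allocation, and for these a variance suffices.

### 1.2 Other Related Work

The training method of [4] was extended to packing linear programs in [7, 2]. The simplest later analyses that we know of follow two other routes.

Kesselheim, Radke, Tönnis and Vöcking [10] solve a scaled linear program at every arrival and round it randomly. Their analysis applies Chernoff bounds for dependent variables twice, once to the value of the scaled program and once to the consumption of the budgets. Agrawal and Devanur [1], and independently Gupta and Molinaro [8], update dual prices by online learning. The analysis in [1] combines duality, a regret bound, and tail bounds for sampling without replacement. To obtain a competitive ratio, it also estimates OPT from a sample.

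These results already have the dependence $\epsilon^{-2}$, and they cover far more general problems than ours. Their competitive ratios assume that every budget is large, so a further reduction is needed to reach Theorem 1.

Li, Sun and Ye [12] and Balseiro, Lu and Mirrokni [3] avoid solving linear programs by steering each bidder's spending towards $B_i/m$ per query, as we do. The first paper treats random permutations, and the second treats i.i.d. inputs among others. Their additive error bounds grow at least like $\sqrt m$, and so do not give Theorem 1 as stated. The suggestion to discount bids according to the rate of spending goes back to [13].

Several of our ingredients are borrowed. Comparing a potential-greedy step with a step that follows the optimum is the method of Devanur, Jain, Sivan and Wilkens [5] for i.i.d. inputs. The algorithm closest to ours is that of Devanur, Sivan and Azar [6], which scores bidders using the remaining budget and the remaining time. It too is for i.i.d. inputs, and in general it needs some parameters of the distribution. Molinaro [14] analyzed greedy allocation for a smoothed objective in random-order load balancing. Our smoothing is a one-sided form of Huber's function [9]. Lemma 4 follows the argument in [1] that replaces the next arrival by the average of the remaining ones, with a variance in place of the tail bound.

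Our contribution is the particular potential and its accounting in Lemma 3. Together they remove the need for duality, a regret theorem, an estimate of OPT, and any special treatment of small budgets. The proofs below do not rely on any of the cited results.

## 2. ALGORITHM

Fix $\delta>0$. The marginal value of spending by bidder $i$ drops abruptly from 1 to 0 at $B_i$. We replace this drop by a ramp, and define for all real $y$
$$
w_i(y)=\begin{cases}1 & \text{if } y\le B_i,\\[2pt] 1-\dfrac{y-B_i}{\delta B_i} & \text{if } B_i\le y\le(1+\delta)B_i,\\[6pt] 0 & \text{if } y\ge(1+\delta)B_i,\end{cases}
\qquad\qquad F_i(y)=\int_0^y w_i(z)\,dz .
$$
Then $F_i$ is nondecreasing with slope at most 1, and $F_i(B_i)=B_i$. For $y\ge0$,
$$F_i(y)\ \le\ \min\{y,(1+\delta)B_i\}\ \le\ (1+\delta)\min\{y,B_i\}. \tag{1}$$
The derivative $w_i$ is Lipschitz with constant $1/(\delta B_i)$, so for all real $y$ and $d$,
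$$F_i(y+d)\ \ge\ F_i(y)+w_i(y)\,d-\frac{d^2}{2\delta B_i}. \tag{2}$$

The algorithm keeps a forecast $y_i$ for each bidder. It equals the sum of her winning bids so far, plus $B_i/m$ for every query still to come. Each query is allocated so as to make $\sum_iF_i(y_i)$ as large as possible.

**Algorithm 2.1:** SMOOTHED-GREEDY$(\delta)$

> Set $y_i\leftarrow B_i$ for every $i$.
>
> **for** $j\leftarrow1$ **to** $m$
>
> &emsp; Set $y_i\leftarrow y_i-B_i/m$ for every $i$.
>
> &emsp; Give query $j$ to a bidder $i$ maximizing $F_i(y_i+u_{ij})-F_i(y_i)$.
>
> &emsp; For this bidder, set $y_i\leftarrow y_i+u_{ij}$.

Ties are broken by any fixed rule, such as lowest index.

## 3. COMPETITIVE ANALYSIS

The analysis has two steps:

- For every order, we bound the revenue from below in terms of OPT and a linear error term (Lemma 3).
- We show that under a random order this term costs little in expectation (Lemma 4).

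Before the order is drawn, fix an optimal allocation. Let $r_i\le B_i$ be the payment of bidder $i$ in it, so that $\sum_ir_i=\mathrm{OPT}$. Divide $r_i$ into nonnegative charges on the queries she receives, with no charge exceeding her bid.

Now number the queries in order of arrival. Let $v_{ij}\in[0,u_{ij}]$ be the charge to bidder $i$ for query $j$, which is zero unless the optimum gives $j$ to $i$. Put $d_{ij}=v_{ij}-r_i/m$. For each $i$,
$$\sum_j d_{ij}=0\qquad\text{and}\qquad\sum_jd_{ij}^2\ \le\ \sum_jv_{ij}^2\ \le\ b_{\max}\,r_i. \tag{3}$$

Let $y_{i,j}$ be the value of $y_i$ after $j$ queries. Thus $y_{i,0}=B_i$, and $y_{i,m}$ is the sum of the winning bids of bidder $i$. The revenue of the algorithm is $P=\sum_i\min\{y_{i,m},B_i\}$.

**LEMMA 3.** *For every order of the queries,*
$$(1+\delta)P\ \ge\ \mathrm{OPT}-\frac{n\,b_{\max}}{2\delta}+\sum_{i,j}w_i(y_{i,j-1})\,d_{ij}.$$

**Proof:** For each $j$,
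$$
\begin{aligned}
\sum_iF_i(y_{i,j})
&\ \ge\ \sum_iF_i\Big(y_{i,j-1}-\frac{B_i}{m}+v_{ij}\Big)\\
&\ \ge\ \sum_i\Big[F_i(y_{i,j-1}+d_{ij})-\frac{B_i-r_i}{m}\Big]\\
&\ \ge\ \sum_i\Big[F_i(y_{i,j-1})+w_i(y_{i,j-1})\,d_{ij}-\frac{d_{ij}^2}{2\delta B_i}-\frac{B_i-r_i}{m}\Big].
\end{aligned}
$$
The first line holds because the algorithm could have allocated $j$ as the optimum does, and because $u_{ij}\ge v_{ij}$ and $F_i$ is nondecreasing. The second holds because $F_i$ has slope at most 1 and $B_i\ge r_i$. The third is (2).

Summing over $j$ and using $F_i(y_{i,0})=B_i$, we get
$$\sum_iF_i(y_{i,m})\ \ge\ \sum_iB_i-\sum_i(B_i-r_i)-\sum_i\frac{\sum_jd_{ij}^2}{2\delta B_i}+\sum_{i,j}w_i(y_{i,j-1})\,d_{ij}.$$
The left side is at most $(1+\delta)P$ by (1). On the right, the first two sums combine to OPT, and $\sum_jd_{ij}^2\le b_{\max}B_i$ by (3). □

If the queries were drawn with replacement, each term $w_i(y_{i,j-1})d_{ij}$ would have mean zero. The next lemma bounds the effect of drawing without replacement. It is the only place where the random order is used.

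**LEMMA 4.** *Attach a fixed real number to each query, so that these numbers have sum $0$ and sum of squares $\sigma^2$, where $\sigma\ge0$. Let $d_j$ be the number attached to the $j$th arrival, and let $W_j\in[0,1]$ be determined by the first $j-1$ arrivals. Then*
$$\mathbf E\sum_jW_jd_j\ \ge\ -2\sigma.$$

**Proof:** By symmetry, $\mathbf E\,d_s^2=\sigma^2/m$ for every $s$, and $\mathbf E\,d_sd_t$ takes the same value for all $s\ne t$. That value is at most 0, since $(\sum_sd_s)^2=0$.

Fix $j$, let $k=m-j+1$, and let $A=(d_j+\cdots+d_m)/k$. Expanding the square gives $\mathbf EA^2\le\sigma^2/(mk)$. Given the first $j-1$ arrivals, $W_j$ is fixed and $d_j,\ldots,d_m$ all have the same distribution. Hence
$$\mathbf E[W_jd_j]\ =\ \mathbf E[W_jA]\ \ge\ -\mathbf E|A|\ \ge\ -\sqrt{\mathbf EA^2}\ \ge\ -\frac{\sigma}{\sqrt{mk}}.$$
Now sum over $j$, using $\sum_{k=1}^mk^{-1/2}\le2\sqrt m$. □

**Proof of Theorem 2:** For each bidder $i$, apply Lemma 4 with $d_j=d_{ij}$ and $W_j=w_i(y_{i,j-1})$. By (3) and the AM-GM inequality,
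$$\mathbf E\sum_jw_i(y_{i,j-1})\,d_{ij}\ \ge\ -2\sqrt{b_{\max}r_i}\ \ge\ -\delta r_i-\frac{b_{\max}}{\delta}.$$
Taking expectations in Lemma 3 therefore gives
$$(1+\delta)\,\mathrm{ALG}\ \ge\ (1-\delta)\,\mathrm{OPT}-\frac{3n\,b_{\max}}{2\delta}.$$
Since $\mathrm{ALG}\le\mathrm{OPT}$ and $\delta=\epsilon/4$, it follows that on every input
$$\mathrm{ALG}\ \ge\ \Big(1-\frac\epsilon2\Big)\mathrm{OPT}-\frac{6n\,b_{\max}}{\epsilon}. \tag{4}$$
When $\mathrm{OPT}/b_{\max}\ge12n/\epsilon^2$, we have $6nb_{\max}/\epsilon\le\epsilon\,\mathrm{OPT}/2$, and the theorem follows. □

**Proof of Theorem 1:** If $\epsilon\le1/2$, then $\lambda\ge1$ gives $n^2\ln(\lambda/\epsilon)/\epsilon^3\ge n/\epsilon^2$. So Theorem 2 applies, with 12 as the constant in $\Omega(\cdot)$.

If $\epsilon>1/2$, the plain greedy rule, which maximizes immediate revenue, is already $1/2$ competitive on every input [11]. We recall why. Let $p_i$ be the final payment of bidder $i$ under that rule. The queries that the optimum gives to $i$ earn it at least $\sum_j\min\{v_{ij},B_i-p_i\}\ge\min\{r_i,B_i-p_i\}\ge r_i-p_i$. Summing over $i$ gives $\sum_ip_i\ge\mathrm{OPT}-\sum_ip_i$. □

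## 4. VARYING THE MODEL

The proofs above are complete. The literature also uses two stricter conventions, and we check that the result holds under either or both.

### 4.1 Fractional benchmark

Suppose OPT is taken to be the maximum of $\sum_{i,j}u_{ij}x_{ij}$ over all $x\ge0$ with $\sum_ix_{ij}\le1$ for each $j$ and $\sum_ju_{ij}x_{ij}\le B_i$ for each $i$. Fix an optimal $x$ before the order is drawn, and set $v_{ij}=u_{ij}x_{ij}$ and $r_i=\sum_jv_{ij}$.

Only the first inequality in the proof of Lemma 3 needs a new justification. Let $z_i=y_{i,j-1}-B_i/m$ and $g_i(a)=F_i(z_i+a)-F_i(z_i)$. On $a\ge0$ the function $g_i$ is nonnegative and concave, with $g_i(0)=0$. Hence the greedy gain satisfies
$$\max_ig_i(u_{ij})\ \ge\ \sum_ix_{ij}\,g_i(u_{ij})\ \ge\ \sum_ig_i(v_{ij}),$$
which is the required inequality. Theorem 2 thus holds with the same constant.

### 4.2 Hard budgets

Suppose a query may be sold to a bidder only if she can pay her whole bid. Update the forecasts exactly as before, but leave a query unsold whenever the chosen bidder cannot afford it. A bidder to whom this ever happens has already paid more than $B_i-b_{\max}$, and the other bidders are unaffected. So the right side of (4) decreases by at most $nb_{\max}$, and Theorem 2 holds with 14 in place of 12.

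## 5. CONCLUSION AND OPEN PROBLEMS

The theorem of Devanur and Hayes follows from a greedy comparison, a second-order Taylor bound, and the variance of a sample mean. The same argument lowers the required value of $\mathrm{OPT}/b_{\max}$ to $12n/\epsilon^2$, an improvement of the kind asked for in [4]. We close with two questions about the method.

- The algorithm of [10] does not need to be given $\epsilon$. Can the width of our ramp be adapted online without lengthening the proof?
- We used the fact that a unit of budget is worth at most a unit of revenue. Is there an equally short argument for general packing programs, where no such exchange rate is known in advance?
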